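# DIMENSION AND INFORMATION ASYMPTOTICS OF POSTERIOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke and Barron showed that the posterior density approaches a normal density in expected relative entropy. We determine how much accuracy can be gained by using other approximations, for smooth identifiable models with a positive continuous prior on a compact convex set. Let $r_k$ be the maximal rank of the covariance matrix of the log likelihood derivatives of orders $1$ to $k$. If $r_k\le r<r_{k+1}$, no $r$-parameter family given by a formula (definable in an o-minimal structure) has error of smaller order than $n^{-k}$. For analytic models this order is attained. For unrestricted approximations we find, to within $o(1)$, the least information about the sample needed for error $\varepsilon$, when $n^{-k}\ll\varepsilon\ll n^{1-k}$ and the derivatives satisfy Cramér's condition. This expansion extends the Clarke-Barron formula for the Bayes risk and has its own least favorable prior for each $k$. The first is Jeffreys' prior. In one dimension the second is Jeffreys' prior weighted by Efron's curvature.

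*AMS subject classifications.* Primary 62F15, 62B10; secondary 62B05, 94A34.

*Key words and phrases.* Bayesian central limit theorem, relative entropy, asymptotic sufficiency, information bottleneck, Jeffreys' prior, statistical curvature.

**1. Introduction.** Let $\Theta\in\mathbf R^d$ have prior density $w$, and given $\Theta=\theta$ let $X^n=(X_1,\dots,X_n)$ be independent with density $p_\theta$. Write $w_n$ for the posterior density and $I(\theta)$ for the Fisher information. Clarke and Barron (1990) connected two limits. One is

$$E\,D(w_n\,\|\,\phi_n)\to0, \tag{1.1}$$

where $\phi_n$ is the normal density with the posterior mean and covariance. The other, also treated in Clarke and Barron (1994), is

$$I(\Theta;X^n)=\frac d2\log\frac n{2\pi e}+\int w(\theta)\log\frac{\sqrt{\det I(\theta)}}{w(\theta)}\,d\theta+o(1). \tag{1.2}$$

By (1.1), a fixed number of parameters describes the posterior with vanishing error. One may try to speed up the convergence by adding skewness parameters, transforming $\theta$, or mixing several normal densities. This paper gives lower bounds that apply to all such improvements at once, and shows that the bounds are attained.

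We first measure an approximation $\hat q_n$ by its number $r$ of data-dependent parameters. Let $\Sigma_k(\theta)$ be the covariance matrix of the derivatives of $\log p_\theta(X)$ of orders $1,\dots,k$, and let $r_k$ be its maximal rank. Under the smoothness conditions of Section 2, every $r$-parameter family given by a formula satisfies

$$\liminf_{n\to\infty}\,n^kE\,D(w_n\,\|\,\hat q_n)>0\qquad\text{if } r<r_{k+1}. \tag{1.3}$$

The family may be tailored to the model, the prior and $n$, and its parameters may be chosen from the data in any way. For analytic models we exhibit a family with $r_k$ parameters and error $O(n^{-k})$. Thus, for an analytic one-dimensional model that is nowhere a curved exponential family, the best order with $r$ parameters is exactly $n^{-r}$.

We then drop all restrictions on the form of the approximation and measure the information that it uses. Define

$$R_n(w,\varepsilon)=\inf\{I(X^n;T):\ E\,D(w_n\,\|\,q_T)\le\varepsilon\}, \tag{1.4}$$

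where $T$ is any randomized statistic and $q_T$ is any density determined by $T$. In particular, a list from which such approximations can be chosen has at least $\exp R_n(w,\varepsilon)$ members. Suppose the derivatives up to order $k$ satisfy Cramér's condition and $n^{-k}\ll\varepsilon\ll n^{1-k}$. We prove

$$R_n(w,\varepsilon)=I(\Theta;X^n)+\frac r2\log\frac r{2\varepsilon}-\frac{s-r}2\log n+\frac12\int w\log\kappa_k+o(1), \tag{1.5}$$

where $r=\binom{d+k}{d}-1$, $s=d\binom{d+k}{d+1}$, and $\kappa_k$ is a normalized determinant of $\Sigma_k$. The least favorable prior for this problem is proportional to $\sqrt{\kappa_k\det I}$. For $d=1$ and $n^{-2}\ll\varepsilon\ll n^{-1}$ the sample size cancels:

$$R_n(w,\varepsilon)=\log\frac1{\varepsilon\sqrt{4\pi e}}+\int w\log\frac{\gamma\sqrt I}{w}+o(1), \tag{1.6}$$

where $\gamma$ is the statistical curvature of Efron (1975).

Three lines of earlier work bear on these results. The first concerns particular approximations. Johnson (1970) gave asymptotic expansions of the posterior. Fischer, Gaunt, Reinert and Swan (2022) obtained bounds of the correct order for normal approximation in exponential families. Katsevich (2023) and Durante, Pozza and Szabó (2024) constructed skew corrections and proved lower bounds for the Laplace approximation. Those lower bounds do not limit what a different family could achieve.

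The second is higher order sufficiency. Supplementing the maximum likelihood estimate by derivatives of the log likelihood goes back to Fisher (1925) and was studied to all orders by Michel (1978). Our upper bounds rest on this idea. Rao (1961) and Efron (1975) bounded the Fisher information lost by smooth estimators. Amari (1985, Chapter 7) related the loss of smooth statistics in curved exponential families to curvatures of successive orders, which anticipates the exponent in (1.3). Our bound needs no regularity of the statistic and no finite dimensional sufficient statistic, and it is proved in $L_1$. Barankin and Katz (1959) gave a rank criterion for exact sufficiency. The use of algebraic complexity to limit nonlinear approximation goes back to Vitushkin and to Warren (1968).

The third is compression. The function (1.4) is the information bottleneck of Tishby, Pereira and Bialek (1999), solved for jointly normal variables by Chechik, Globerson, Tishby and Weiss (2005). For a closely related criterion, Hayashi and Tan (2018) used (1.2) to show that $(d/2+o(1))\log n$ nats are necessary and sufficient when the error need only vanish. Formula (1.5) gives the price of a prescribed rate, including the constant term. Its proof combines the dual rate-distortion bound (Csiszár, 1974) with a high resolution analysis in the spirit of Linder and Zamir (1999).

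Section 2 contains the conditions and three theorems, which are proved in Sections 3 to 5. Section 6 treats exponential families, Cauchy models and logistic regression.

**2. Conditions and Statements of the Main Results.** Let $K\subset\mathbf R^d$ be compact and convex with nonempty interior. The prior density $w$ is positive and continuous on $K$ and zero elsewhere. The model is defined on a neighborhood of a compact convex polytope $K'$ whose interior contains $K$. We write $\ell_\theta=\log p_\theta$ and $D(t,\theta)=D(p_t\|p_\theta)$. Expectation given $\Theta=\theta$ is $E_\theta$, and $E$ refers to the joint law. For multi-indices $\alpha$, put

$$V_k(\theta,x)=(\partial^\alpha\ell_\theta(x))_{1\le|\alpha|\le k},\qquad \Sigma_k(\theta)=\operatorname{cov}_\theta V_k(\theta,X),\qquad r_k=\max_{\theta\in K}\operatorname{rank}\Sigma_k(\theta).$$

**Condition 1:** *The densities are positive and infinitely differentiable in $\theta$, and for every $|\alpha|\ge1$ and $a\ge1$,*

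$$\sup_{\theta\in K'}E_\theta\sup_{t\in K'}|\partial^\alpha\ell_t(X)|^a<\infty .$$

**Condition 2:** *Distinct points of $K'$ index distinct distributions, and $I(\theta)$ is positive definite on $K'$.*

**Condition 3:** *The functions $D(t,\theta)$ and $\Sigma_k(\theta)$, $k\ge1$, are real analytic on neighborhoods of $K'\times K'$ and $K'$.*

**Condition 4 (for a given $k$):** *For every $\delta>0$,*

$$\sup_{\theta\in K}\ \sup_{|\xi|\ge\delta}\big|E_\theta\exp\{i\,\xi\cdot V_k(\theta,X)\}\big|<1 .$$

Condition 3 is used only in Theorem 2, and Condition 4 only in Theorem 3.

Counting parameters requires some restriction. A smooth curve $t\mapsto U_t$ can visit a countable dense subset of $C(K)$, and then the densities proportional to $we^{U_t}$ approximate every posterior arbitrarily well. We exclude such curves by requiring a formula.

Fix an o-minimal expansion of the real field containing the exponential function and the restricted analytic functions, and call its sets and functions *definable*. There is one that also contains the normal distribution function (van den Dries and Miller, 1994; Speissegger, 1999). Anything built from these functions by finitely many arithmetic operations, compositions, inversions and comparisons is then definable.

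We use the standard facts that definable maps do not increase dimension, and that a definable set with base of dimension $d$ and fibers of dimension at most $j$ has dimension at most $d+j$ (van den Dries, 1998, Chapter 4). We also use the following covering bound (Yomdin and Comte, 2004, Chapter 5).

**Theorem 0:** *For each definable family $\{S_a\}$ of subsets of $\mathbf R^p$ of dimension at most $r$ there is a constant $C$ with this property. For all $a$ and $0<\eta\le L$, the part of $S_a$ in a ball of radius $L$ can be covered by $C(L/\eta)^r$ balls of radius $\eta$.*

An *approximation* is a sequence of probability densities $\hat q_n(\theta)=\hat q_n(\theta\mid X^n)$, jointly measurable in $\theta$ and the sample. It *has $r$ parameters* if, for each $n$ and each sample, there are $c>0$ and $t\in S_{a_n}$ such that

$$\hat q_n(\theta)=c\,b_n(\theta)\,g(a_n,t,\theta),\qquad\theta\in K. \tag{2.1}$$

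Here $g\ge0$ is a fixed definable function and $\{S_a\}$ is a fixed definable family of sets of dimension at most $r$. The vectors $a_n$, of fixed length, and the measurable functions $b_n\ge0$ are arbitrary but do not depend on the data. Normal and skew-normal densities, mixtures of a fixed number of them, and exponentials of polynomials of fixed degree all have this form.

**Theorem 1:** *Assume Conditions 1 and 2, and let $k\ge1$ and $r<r_{k+1}$. Every approximation with $r$ parameters satisfies*

$$\liminf_{n\to\infty}\,n^{k/2}\,E\|w_n-\hat q_n\|_1>0. \tag{2.2}$$

*Consequently $E\,D(w_n\|\hat q_n)$ and $E\,D(\hat q_n\|w_n)$ are both at least a positive multiple of $n^{-k}$ for all large $n$.*

For $t\in K'$ and $z=(z_\alpha)_{2\le|\alpha|\le k}$, define the density

$$q_{t,z}(\theta)\ \propto\ w(\theta)\exp\Big\{-nD(t,\theta)+\sqrt n\sum_{2\le|\alpha|\le k}z_\alpha\frac{(\theta-t)^\alpha}{\alpha!}\Big\}. \tag{2.3}$$

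For $k=1$ this is the auxiliary density in Lemma 4.4 of Clarke and Barron (1990).

**Theorem 2:** *Assume Conditions 1, 2 and 3. For each $k\ge1$ there is an approximation of the form (2.3), with $r_k$ parameters, such that*

$$E\,D(w_n\|\hat q_n)=O(n^{-k}). \tag{2.4}$$

*Hence, if $r_k\le r<r_{k+1}$, the best order attainable with $r$ parameters is exactly $n^{-k}$.*

Under Condition 4 the matrix $\Sigma_k$ is nonsingular on $K$. With $\alpha$ ranging over $1\le|\alpha|\le k$, we then set

$$r=\binom{d+k}{d}-1,\qquad s=\sum_\alpha|\alpha|,\qquad \kappa_k(\theta)=\frac{\det\Sigma_k(\theta)}{(\det I(\theta))^{s/d}\prod_\alpha\alpha!}. \tag{2.5}$$

**Theorem 3:** *Assume Conditions 1 and 2, and Condition 4 for some $k\ge1$. Let $\varepsilon=\varepsilon_n$ satisfy $n^k\varepsilon\to\infty$ and $n^{k-1}\varepsilon\to0$. Then (1.5) holds, and*

$$R_n(w,\varepsilon)=\frac d2\log\frac n{2\pi e}+\frac r2\log\frac r{2\varepsilon}-\frac{s-r}2\log n+\int_K w\log\frac{\sqrt{\kappa_k\det I}}{w}+o(1). \tag{2.6}$$

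*Among positive continuous priors on $K$, the integral is uniquely maximized by $w\propto\sqrt{\kappa_k\det I}$.*

**Remark 1:** We have $\kappa_1=1$, which gives Jeffreys' prior. For $d=1$, Efron's curvature is defined by $\gamma^2=\det\Sigma_2/I^3$. Thus $\kappa_2=\gamma^2/2$, and (2.6) becomes (1.6).

**Remark 2:** Theorem 3 does not give the constant term when $\varepsilon$ has exact order $n^{-k}$. If Condition 4 holds for all $k$, monotonicity in $\varepsilon$ still gives, for every $a>0$,

$$\frac{R_n(w,n^{-a})}{\log n}\to\frac d2+\frac12\sum_{j\ge1}\binom{d+j-1}{j}(a+1-j)_+ .$$

**3. Proof of Theorem 1.** We show that an overly accurate approximation would confine an asymptotically normal vector to a set of too small a dimension. The notation and first lemma serve all three proofs. Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$, $\theta$ or the data.

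If $\varphi$ has moments of all orders bounded under $P_\theta$, $\theta\in K'$, then Condition 1 and Fubini's theorem give

$$E_{\theta_1}\varphi-E_{\theta_0}\varphi=\int_0^1E_{\theta_\tau}[\varphi\,\nabla\ell_{\theta_\tau}]\cdot(\theta_1-\theta_0)\,d\tau,\qquad\theta_\tau=(1-\tau)\theta_0+\tau\theta_1 .$$

Repeated use of this identity justifies differentiation under the expectation. Thus $D$ and $\Sigma_k$ are smooth with bounded derivatives. On the diagonal, $D$ and its gradient vanish, its two pure Hessian blocks equal $I$, and its mixed block equals $-I$. By Condition 2 and compactness there are $c_0,C_0>0$ with

$$c_0|\theta-t|^2\le D(t,\theta)\le C_0|\theta-t|^2,\qquad t,\theta\in K'. \tag{3.1}$$

For $t\in K'$ put $G_t(\theta')=\sum_i(\ell_{\theta'}-\ell_t)(X_i)+nD(t,\theta')$. For every $t$,

$$w_n(\theta')\propto w(\theta')\exp\{-nD(t,\theta')+G_t(\theta')\}. \tag{3.2}$$

With derivatives taken in $\theta'$, define

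$$Z_\alpha(t)=n^{-1/2}\partial^\alpha G_t(t),\qquad A_t=1+n^{-1/2}\max_{1\le|\alpha|\le k+2}\ \sup_{K'}|\partial^\alpha G_t| .$$

**Lemma 3.1:** *Every moment of $A_\theta$ under $P_\theta$ is bounded uniformly in $n$ and $\theta\in K$. For $1\le j\le k+1$ and $t,\,t+u/\sqrt n\in K'$,*

$$\Big|G_t(t+u/\sqrt n)-\sum_{1\le|\alpha|\le j}n^{(1-|\alpha|)/2}Z_\alpha(t)\frac{u^\alpha}{\alpha!}\Big|\le CA_t\,n^{-j/2}|u|^{j+1}. \tag{3.3}$$

**Proof:** Under $P_\theta$, the function $F=n^{-1/2}\partial^\alpha G_\theta$ is a normalized sum of independent centered terms. By the Marcinkiewicz-Zygmund inequality and Condition 1, the moments of $F(\theta')$ and $\nabla F(\theta')$ are uniformly bounded. Now take expectations in the Sobolev inequality $\sup_{K'}|F|^a\le C_a\int_{K'}(|F|^a+|\nabla F|^a)$, valid for $a>d$. Inequality (3.3) is Taylor's formula. □

**Lemma 3.2:** *Let $Y_n$ converge in distribution to a nondegenerate normal vector in $\mathbf R^{r+1}$. Let $\{S_a\}$ be a definable family of subsets of dimension at most $r$. If $\eta_n\to0$, then $\sup_aP\{\operatorname{dist}(Y_n,S_a)\le\eta_n\}\to0$.*

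**Proof:** Divide $[-L,L]^{r+1}$ into cubes of side $\eta$. By Theorem 0, at most $C_L\eta^{-r}$ of them lie within distance $\eta$ of any one $S_a$. Each of the finitely many cubes has limiting probability at most $C\eta^{r+1}$. The upper limit in question is therefore at most $CC_L\eta$ plus the normal probability outside $[-L,L]^{r+1}$. Let $\eta\to0$ and then $L\to\infty$. □

**Proof of Theorem 1:** Suppose that $e_n=E\|w_n-\hat q_n\|_1=o(n^{-k/2})$ along a subsequence, and work along it under the joint law. Fix $u\in\mathbf R^d$ and put $\Theta_u=\Theta+u/\sqrt n$. Given the data, $\Theta$ has density $w_n$, so

$$E\,\frac{|w_n(\Theta_u)-\hat q_n(\Theta_u)|}{w_n(\Theta)}\le e_n .$$

With probability tending to one, $\Theta_u\in K$. By (3.1)-(3.3), $\log\{w_n(\Theta_u)/w_n(\Theta)\}=O_P(1)$. Hence

$$\log\hat q_n(\Theta_u)=\log w_n(\Theta_u)+o_P(n^{-k/2}).$$

Subtract the same relation for $u=0$. Then use (2.1), (3.2), and (3.3) with $j=k+1$. Writing $\hat t$ for the selected parameter, we obtain

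$$\log\frac{g(a_n,\hat t,\Theta_u)}{g(a_n,\hat t,\Theta)}=B_n(\Theta,u)+\sum_{1\le|\alpha|\le k+1}n^{(1-|\alpha|)/2}Z_\alpha(\Theta)\frac{u^\alpha}{\alpha!}+o_P(n^{-k/2}). \tag{3.4}$$

Here $B_n$ collects the terms from $w$, $b_n$ and $D$, and does not depend on the data. All logarithms are finite with probability tending to one, and we set $B_n=0$ where it is undefined.

Choose points $u_1,\dots,u_N$ for which the square matrix $(u_i^\alpha/\alpha!)$, $1\le|\alpha|\le k+1$, is invertible. Solve the $N$ equations (3.4) for the $Z_\alpha(\Theta)$. This multiplies the errors by at most $Cn^{k/2}$. Thus $Z(\Theta)$ is within $o_P(1)$ of the image of

$$\Big\{\Big(\log\frac{g(a_n,t,\Theta_{u_i})}{g(a_n,t,\Theta)}\Big)_{i\le N}:\ t\in S_{a_n},\ \text{all these values of } g \text{ positive}\Big\}$$

under an affine map that depends only on $n$ and $\Theta$.

Since $r_{k+1}>r$ and $\Sigma_{k+1}$ is continuous, some $r+1$ coordinates of $V_{k+1}$ have nonsingular covariance on a set $K_0\subset K$ of positive prior measure. Project onto these coordinates. We obtain vectors $Y_n$, sets $S_{n,\theta}\subset\mathbf R^{r+1}$ and numbers $\eta_n\to0$ such that

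$$P\{\operatorname{dist}(Y_n,S_{n,\Theta})\le\eta_n\}\to1. \tag{3.5}$$

The sets $S_{n,\theta}$ have dimension at most $r$. They belong to a single definable family, whose parameters are $a_n$, $n^{-1/2}$, $\theta$ and the coefficients of the affine map.

For each $\theta\in K_0$, the central limit theorem and Lemma 3.2 show that the event in (3.5) has $P_\theta$-probability tending to zero. Integration over $K_0$ contradicts (3.5). This proves (2.2). The assertions about relative entropy follow from the inequalities of Pinsker and Jensen. □

**4. Proof of Theorem 2.** We begin with a comparison of densities that have approximately quadratic exponents. Let $t\in K'$ and $M\ge1$ satisfy $\sqrt n\operatorname{dist}(t,K)\le M$, and write $u=\sqrt n(\theta'-t)$. Call a function $U$ on $K$ *$(t,M)$-confined* if

$$\tfrac14c_0|u|^2-M^2\le-U(\theta')\le4C_0|u|^2+M^2 .$$

Its *local density* is the density of $u$ when $\theta'$ has density proportional to $we^U$.

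**Lemma 4.1:** *Let $U$ be $(t,M)$-confined, with local density $f$.*

a) *On $\sqrt n(K-t)$ we have $e^{-CM^2-4C_0|u|^2}\le f(u)\le e^{CM^2-c_0|u|^2/4}$. Also $\int|u|^af\le C_aM^a$ for $a>0$.*

b) *Let $n\to\infty$ with $M$ fixed and $\sqrt n\operatorname{dist}(t,K^c)\to\infty$. Suppose $U=\mu^TI(t)u-\frac12u^TI(t)u+o(1)$ uniformly on bounded sets, where $t$ and $\mu$ may vary and $\mu$ is bounded. Then the ratio of $f$ to the $N(\mu,I(t)^{-1})$ density tends to one uniformly on bounded sets, and the differences of their moments tend to zero.*

c) *If $U+\rho$ is also $(t,M)$-confined, so is $U+\tau\rho$ for $0\le\tau\le1$, and the local densities $f_\tau$ satisfy*

$$D(f_0\|f_1)=\int_0^1(1-\tau)\operatorname{var}_{f_\tau}(\rho)\,d\tau. \tag{4.1}$$

**Proof:** By convexity, $K$ contains a fixed fraction of every ball of radius $n^{-1/2}$ centered in $K$. The prior is bounded above and below on $K$. Hence $\int we^U\,du$ lies between $e^{-CM^2}$ and $e^{CM^2}$, which gives the bounds on $f$. For the moments, split the integral at a large multiple of $M$. Part b) follows from a), dominated convergence and the uniform continuity of $w$ on $K$. Part c) is Taylor's formula for $\tau\mapsto\log\int f_0e^{\tau\rho}$. □

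Let $\hat\theta$ be a measurable maximizer of the likelihood on $K'$. For a true value $\theta\in K$, write $A=A_\theta$.

**Lemma 4.2:** *We have $\sqrt n|\hat\theta-\theta|\le CA$ and $A_{\hat\theta}\le CA$. For large $n$, on $\{A\le n^{1/4}\}$, the point $\hat\theta$ is interior to $K'$ and $Z_\alpha(\hat\theta)=0$ for $|\alpha|=1$.*

**Proof:** The first bound follows from

$$0\le-nD(\theta,\hat\theta)+G_\theta(\hat\theta)\le-c_0n|\hat\theta-\theta|^2+C\sqrt nA|\hat\theta-\theta| .$$

The second follows from the first, the smoothness of $D$, and

$$\partial^\alpha G_{\hat\theta}=\partial^\alpha G_\theta+n\,\partial^\alpha\{D(\hat\theta,\cdot)-D(\theta,\cdot)\}. \tag{4.2}$$

The last assertion holds because $K$ has positive distance from the boundary of $K'$, and the score vanishes at an interior maximum. □

**Proof of Theorem 2:** Let

$$S=\{(t,z):\ t\in K',\ (0,z)\in\operatorname{range}\Sigma_k(t)\},$$

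where the zero occupies the $d$ coordinates with $|\alpha|=1$. By Condition 3 the set $S$ is definable, and (2.3) has the form (2.1) with $b_n=w$ and $a_n=\sqrt n$.

The minors of $\Sigma_k$ of order $r_k+1$ vanish on $K$, and by analyticity they vanish on $K'$. Since $I(t)$ is nonsingular, the range of $\Sigma_k(t)$ projects onto the first $d$ coordinates. Each fiber of $S$ therefore has dimension at most $r_k-d$, and $\dim S\le r_k$.

For each fixed $t$, the vector $V_k(t,X)-E_tV_k(t,X)$ lies almost surely in the range of $\Sigma_k(t)$. This is a closed condition on the random element $V_k(\cdot,X)$ of the separable space of continuous functions on $K'$. It thus holds throughout the support of that element. The laws $P_t$ are equivalent, so one null set serves for all $t$. In particular, $Z(\hat\theta)$ lies almost surely in the range of $\Sigma_k(\hat\theta)$.

Put $\hat z=(Z_\alpha(\hat\theta))_{2\le|\alpha|\le k}$. Take $\hat q_n=q_{\hat\theta,\hat z}$ if $(\hat\theta,\hat z)\in S$, and $\hat q_n=q_{\hat\theta,0}$ otherwise. For large $n$, the first case holds almost surely on $\{A\le n^{1/4}\}$.

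On that event write $u=\sqrt n(\theta'-\hat\theta)$. The function $G_{\hat\theta}$ and its Taylor polynomial have no linear term, and $K'$ is bounded. Both are therefore at most $CAn^{-1/2}|u|^2$ in absolute value. By (3.1), the exponents in (3.2) and (2.3) are both $(\hat\theta,CA)$-confined. By (3.3), they differ by at most $CAn^{-k/2}|u|^{k+1}$. Lemma 4.1 gives

$$D(w_n\|\hat q_n)\le CA^{2k+4}n^{-k}.$$

Off that event both exponents are bounded by $CnA$, so $D(w_n\|\hat q_n)\le CnA$. By Lemma 3.1, $E_\theta[nA\,\mathbf 1\{A>n^{1/4}\}]$ decreases faster than every power of $n$, uniformly in $\theta$. Taking expectations proves (2.4). □

**5. Proof of Theorem 3.** For a given statistic $T$, the best choice of $q_T$ is the conditional density of $\Theta$ given $T$. Its error is $I(\Theta;X^n)-I(\Theta;T)$. Also $I(X^n;T)=I(\Theta;T)+I(X^n;T\mid\Theta)$. Every $T$ admitted in (1.4) therefore satisfies

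$$I(X^n;T)=I(\Theta;X^n)+\int w(\theta)I_\theta(X^n;T)\,d\theta+O(\varepsilon), \tag{5.1}$$

where $I_\theta$ is mutual information under $P_\theta$.

In this section vectors are indexed by $1\le|\alpha|\le k$, and the subscript $(1)$ selects the coordinates with $|\alpha|=1$. Write $\Sigma=\Sigma_k(\theta)$ and $\kappa=\kappa_k(\theta)$, and put

$$\lambda=\frac r{2\varepsilon},\qquad\Lambda=\operatorname{diag}(n^{(1-|\alpha|)/2}),\qquad\beta_n=\frac{\lambda^{-r/2}}{\det\Lambda}.$$

Since $\det\Lambda=n^{-(s-r)/2}$, (1.5) asserts that the infimum of the integral in (5.1) is

$$-\log\beta_n+\tfrac12\int w\log\kappa+o(1). \tag{5.2}$$

For $v\in\mathbf R^r$ let $P_v(u)=\sum v_\alpha u^\alpha/\alpha!$. Let $\Gamma(\theta,\mu)$ be the matrix of the quadratic form $v\mapsto\operatorname{var}P_v(u)$, where $u\sim N(\mu,I(\theta)^{-1})$.

**Lemma 5.1:** *For every $\mu$, $\det\Gamma(\theta,\mu)=(\det I(\theta))^{-s/d}/\prod\alpha!$. Thus $\kappa=\det\Sigma\,\det\Gamma$.*

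**Proof:** Work with polynomials of degree at most $k$ modulo constants. Translation is triangular with unit diagonal. The substitution $u\mapsto I^{-1/2}u$ has determinant $(\det I)^{-s/(2d)}$, as one sees by diagonalizing $I$. The passage from monomials to the monic Hermite polynomials $He_\alpha$ is again triangular with unit diagonal. Under the standard normal law, the $He_\alpha/\alpha!$ are uncorrelated with variances $1/\alpha!$. □

For the lower bound, adjoin to the sample a standard normal vector $N\in\mathbf R^r$, independent of everything else. Under $P_\theta$ put

$$Z'=Z(\theta)+n^{-k/2}N,\qquad A'=A_\theta+|N| .$$

Then $|Z'|\le CA'$, and (3.3) gives

$$|G_\theta(\theta+u/\sqrt n)-P_{\Lambda Z'}(u)|\le CA'n^{-k/2}(1+|u|)^{k+1}. \tag{5.3}$$

**Lemma 5.2:** *The density of $Z'$ converges to the $N(0,\Sigma)$ density, uniformly in its argument and in $\theta\in K$.*

**Proof:** The characteristic function of $Z'$ is $\chi_\theta(\xi/\sqrt n)^n\exp(-n^{-k}|\xi|^2/2)$, where $\chi_\theta$ is that of the centered vector $V_k$. Third moments are bounded and $\Sigma$ is uniformly positive definite. So, for a small fixed $\delta$, this function is bounded by $e^{-c|\xi|^2}$ on $|\xi|\le\delta\sqrt n$. It converges to $e^{-\xi^T\Sigma\xi/2}$ uniformly in $\theta$ and in bounded $\xi$. By Condition 4, the integral of its modulus over $|\xi|>\delta\sqrt n$ is at most $Ce^{-cn}n^{kr/2}$. Fourier inversion finishes the proof. □

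The next lemma bounds the probability that the posterior is close to any one density. Let $K_n$ consist of the points of $K$ at distance at least $n^{-1/4}$ from its boundary. For a density $q$, $y>0$ and $m\ge1$, put

$$F=F(q,y,m)=\{\lambda D(w_n\|q)\le y,\ A'\le m\},\qquad\psi_0=\sqrt\kappa\,\exp(\tfrac12Z'^T\Sigma^{-1}Z').$$

**Lemma 5.3:** a) *There is $C_1$ such that, for all large $n$, simultaneously for all $\theta\in K_n$, $q$, $y$ and $m$,*

$$P_\theta(F)\le e^{C_1m^2}(1+y)^{r/2}\beta_n .$$

b) *For fixed $y$ and $m$, uniformly in $\theta\in K_n$ and $q$,*

$$E_\theta\,\psi_0\mathbf 1_F\le\Big(\frac{y^{r/2}}{(r/2)!}+o(1)\Big)\beta_n .$$

**Proof:** Take two outcomes in $F$, with vectors $Z'$ and $\tilde Z'$. Let $f$ and $\tilde f$ be their posterior densities in the coordinate $u=\sqrt n(\theta'-\theta)$. Put

$$\bar f=\tfrac12(f+\tilde f),\qquad\rho=\log(f/\tilde f),\qquad v=\Lambda(Z'-\tilde Z').$$

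The average relative entropy from $f$ and $\tilde f$ to a common density is least for $\bar f$. Moreover $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$. With $x=\tanh(\rho/2)$, these facts give

$$\int\bar f\,\tanh^2(\rho/2)\le D(f\|\bar f)+D(\tilde f\|\bar f)\le2y/\lambda. \tag{5.4}$$

By (3.2) and (5.3), for some number $v_0$,

$$|\rho(u)-v_0-P_v(u)|\le Cm\,n^{-k/2}(1+|u|)^{k+1}. \tag{5.5}$$

Note that $n^{-k/2}=o(\lambda^{-1/2})$.

Since $|G_\theta|\le Cm|u|$, both posterior exponents are $(\theta,Cm)$-confined. On $|u|\le1$, Lemma 4.1a) gives $\bar f\ge e^{-Cm^2}$ and $|\rho|\le Cm^2$. Hence (5.4) implies $\int_{|u|\le1}\rho^2\le e^{Cm^2}y/\lambda$. By (5.5) and the equivalence of norms on polynomials,

$$|v|\le e^{Cm^2}\sqrt{(1+y)/\lambda}. \tag{5.6}$$

The values of $Z'$ on $F$ thus lie in a set of volume at most $e^{Cm^2}(1+y)^{r/2}\beta_n$. The density of $Z'$ is bounded, so a) follows.

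Now fix $y$ and $m$. Let $\mu=I(\theta)^{-1}Z'_{(1)}$ for one chosen outcome in $F$, and let $\phi$ be the $N(\mu,I(\theta)^{-1})$ density. By (5.6), $Z'_{(1)}$ varies by $o(1)$ over $F$. Lemma 4.1b) then shows that $f/\phi$ and $\tilde f/\phi$ tend to one on each ball $|u|\le L$. The convergence is uniform in $\theta$, $q$ and the two outcomes, since that lemma applies to every sequence of such choices. In particular $\rho\to0$ on the ball, and (5.4) and (5.5) yield

$$\int_{|u|\le L}(v_0+P_v)^2\phi\le(8y+o(1))/\lambda .$$

As $L\to\infty$, the ratio of $\int_{|u|\le L}P^2\phi$ to $\int P^2\phi$ tends to one. This holds uniformly over nonzero polynomials $P$ of degree at most $k$, bounded $\mu$, and $\theta\in K$. Therefore

$$v^T\Gamma(\theta,\mu)v\le(8y+o(1))/\lambda .$$

This bounds the squared diameter of the set of values of $\Gamma^{1/2}\Lambda Z'$ on $F$. Among sets of a given diameter the ball has the largest volume. Hence the values of $Z'$ on $F$ lie in a closed set of volume at most

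$$\frac{(2\pi y+o(1))^{r/2}}{(r/2)!\,\sqrt{\det\Gamma}}\ \beta_n .$$

On $|Z'|\le Cm$, the product of $\psi_0$ and the density of $Z'$ is $(1+o(1))(2\pi)^{-r/2}\sqrt{\det\Gamma}$, by Lemmas 5.1 and 5.2. Multiplying the two proves b). □

**Proof of Theorem 3, lower bound:** Fix an integer $m_0\ge1$. Let $\psi=\psi_0$ on $\{A'\le m_0\}$. For integers $m>m_0$, let $\psi=e^{-(C_1+1)m^2}$ on $\{m-1<A'\le m\}$.

Write $e^{-\lambda D}=\int_0^\infty e^{-y}\mathbf 1\{\lambda D\le y\}\,dy$. On $\{A'\le m_0\}$ apply Lemma 5.3b), with domination supplied by part a). On the other sets apply part a). Uniformly on $K_n$,

$$\sup_qE_\theta\big[\psi\,e^{-\lambda D(w_n\|q)}\big]\le\Big(1+C\sum_{m>m_0}e^{-m^2}+o(1)\Big)\beta_n. \tag{5.7}$$

Since $E_\theta Z'^T\Sigma^{-1}Z'\ge r$, we also have

$$E_\theta\log\psi\ge\tfrac12\log\kappa+\tfrac r2-CE_\theta[A'^2\mathbf 1\{A'>m_0\}]. \tag{5.8}$$

Let $T$ be admitted in (1.4). Adjoining $N$ to $X^n$ does not change $I_\theta(X^n;T)$. Apply the inequality $D(P\|Q)\ge E_P\varphi-\log E_Qe^\varphi$ to the joint law of $((X^n,N),T)$ and the product of its marginals, with $\varphi=\log\psi-\lambda D(w_n\|q_T)$. By (5.7) and (5.8), uniformly on $K_n$,

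$$I_\theta(X^n;T)\ge-\log\beta_n+\tfrac12\log\kappa+\tfrac r2-\lambda E_\theta D(w_n\|q_T)-\delta(m_0)-o(1),$$

where $\delta(m_0)\to0$ as $m_0\to\infty$, by Lemma 3.1.

Integrate against $w$ over $K_n$, and use $I_\theta\ge0$ elsewhere. The omitted set has prior measure $O(n^{-1/4})$, while $\log\beta_n=O(\log n)$. Since $\lambda\varepsilon=r/2$, letting $m_0\to\infty$ gives the lower bound (5.2).

**Proof of Theorem 3, upper bound:** We add noise to the statistic of Section 4. Fix $0<\delta<1$ and put $\sigma^2=(1-\delta)/\lambda$. Given the data, draw $\zeta\sim N(0,\Gamma(\hat\theta,0)^{-1})$. Let $T=(t,z)$, where

$$t=\hat\theta+h/\sqrt n,\qquad h=\sigma I(\hat\theta)^{-1}\zeta_{(1)},\qquad z_\alpha=Z_\alpha(\hat\theta)+\sigma n^{(|\alpha|-1)/2}\zeta_\alpha\quad(2\le|\alpha|\le k).$$

Take $q_T=q_{t,z}$ if $t\in K'$, and $q_T=w$ otherwise. The variable $M=A+|\zeta|$ has bounded moments of all orders. Since $\sigma n^{(k-1)/2}\to0$, we have $|z|\le CM$.

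First we evaluate the error. Always $D(w_n\|q_T)\le CnM$, so the event $\{M>n^{1/4}\}$ contributes $o(\varepsilon)$. On its complement, for large $n$, we have $t\in K'$. As in Section 4, the exponent $U$ of (3.2) at $\hat\theta$ and the exponent $U+\rho$ of $q_T$ are then $(\hat\theta,CM)$-confined.

Put $u=\sqrt n(\theta'-\hat\theta)$. From $\nabla_tD(t,\theta')=-I(t)(\theta'-t)+O(|\theta'-t|^2)$ we get

$$n\{D(\hat\theta,\theta')-D(t,\theta')\}=\sigma\zeta_{(1)}\cdot u+O\big(|h|^2+n^{-1/2}|h|(|u|+|h|)^2\big).$$

The polynomial in the exponent of $q_T$ is

$$\sum_{2\le|\alpha|\le k}\big(n^{(1-|\alpha|)/2}Z_\alpha(\hat\theta)+\sigma\zeta_\alpha\big)\frac{(u-h)^\alpha}{\alpha!}.$$

Replacing $u-h$ by $u$ changes it by at most $C(n^{-1/2}+\sigma)M|h|(1+|u|+|h|)^{k-1}$. Together with (3.3), these estimates give

$$|\rho-\sigma P_\zeta(u)|\le C\sigma\eta_n(M+|u|)^{k+2},\qquad\eta_n=\sigma+n^{-1/2}+\sigma^{-1}n^{-k/2}\to0 .$$

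By Lemma 4.1a) and c), $\sigma^{-2}D(w_n\|q_T)\le CM^{2k+4}$ on $\{M\le n^{1/4}\}$. For $\theta$ interior to $K$ and $M$ bounded, Lemma 4.1b) applies to every $U+\tau\rho$, with $\mu=0$. Thus (4.1) gives

$$\sigma^{-2}D(w_n\|q_T)=\tfrac12\zeta^T\Gamma(\hat\theta,0)\zeta+o_P(1).$$

By uniform integrability, $E\,D(w_n\|q_T)=(r/2+o(1))\sigma^2=(1-\delta+o(1))\varepsilon$. So $T$ is admitted in (1.4) for large $n$.

Next we evaluate the information. Given $\theta$, the statistic $T$ is equivalent to $Y=(\sqrt n\,I(\theta)(t-\theta),z)$. Conditionally on the data, $Y$ is normal. By Lemmas 4.2 and 5.1, its conditional differential entropy satisfies, uniformly in $\theta$,

$$H_\theta(Y\mid X^n)=\tfrac r2\log(2\pi e\sigma^2)-\log\det\Lambda-\tfrac12\log\det\Gamma(\theta,0)+o(1). \tag{5.9}$$

By (4.2) and Taylor's formula,

$$Z_\alpha(\hat\theta)=Z_\alpha(\theta)+\sqrt n(\hat\theta-\theta)\cdot\nabla_t\partial^\alpha_{\theta'}D(\theta,\theta)+O(A^2n^{-1/2}).$$

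For $|\alpha|=1$, on $\{A\le n^{1/4}\}$, this reads $\sqrt n\,I(\theta)(\hat\theta-\theta)=Z_{(1)}(\theta)+O(A^2n^{-1/2})$. The noise in $Y$ is $o(1)|\zeta|$, and $|Y|\le CM$ always. Hence $E_\theta|Y-L_\theta Z(\theta)|^2\to0$ uniformly, where $L_\theta$ is a bounded triangular matrix with unit diagonal. The normal law maximizes entropy for a given covariance, so

$$H_\theta(Y)\le\tfrac r2\log(2\pi e)+\tfrac12\log\det\Sigma+o(1).$$

Subtracting (5.9) gives

$$I_\theta(X^n;T)\le-\log\beta_n+\tfrac12\log\kappa-\tfrac r2\log(1-\delta)+o(1).$$

Integrate against $w$ and let $\delta\to0$. This proves (5.2), and hence (1.5).

To pass to (2.6), we check (1.2) under the present conditions. If $f$ is the local posterior density centered at $\Theta$, then

$$I(\Theta;X^n)=\tfrac d2\log n-\int w\log w+E\log f(0).$$

By Lemma 4.1, $|\log f(0)|\le CA^2$ and

$$\log f(0)=\tfrac12\log\det\frac{I(\Theta)}{2\pi}-\tfrac12Z_{(1)}^TI(\Theta)^{-1}Z_{(1)}+o_P(1).$$

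Taking expectations gives (1.2). Finally, the integral in (2.6) equals $\log\int_K\sqrt{\kappa_k\det I}-D(w\|w^*)$, where $w^*\propto\sqrt{\kappa_k\det I}$. This identifies the unique maximizer. □

**6. Applications.** We first obtain an asymptotic form of the Koopman-Pitman-Darmois theorem, and then compute the ranks in two standard models.

**Proposition 6.1:** *Assume Conditions 1 and 2, and let $r\ge d$. Suppose some approximation with $r$ parameters satisfies*

$$\liminf_{n\to\infty}\,n^{r-d+1}E\,D(w_n\|\hat q_n)=0 .$$

*Then, on some nonempty open subset of $K$, the model is contained in an exponential family with at most $r$ sufficient statistics.*

**Proof:** Theorem 1 gives $d=r_1\le\dots\le r_{r-d+2}\le r$. So $r_j=r_{j+1}\le r$ for some $j$. Choose an interior point $t_0$ of $K$ at which $\Sigma_j$ has rank $r_j$, and work in $L_2(P_{t_0})$ modulo constants.

On a small ball about $t_0$, a fixed list $f_t$ of $r_j$ derivatives $\partial^\alpha\ell_t$ is a basis for the span of all derivatives of orders $1$ to $j$. Since $r_{j+1}=r_j$, we have $\partial_if_t=M_i(t)f_t$ for continuous matrices $M_i$. Along each ray from $t_0$, the component of $f_t$ orthogonal to the span of $f_{t_0}$ solves a homogeneous linear differential equation with initial value zero. It therefore vanishes. Thus the components of $\nabla\ell_t$, and hence $\ell_t-\ell_{t_0}$, lie in that span. □

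For $d=1$ we have $r_r\le r$. Proposition 6.1 and Theorem 2 therefore give the exact order $n^{-r}$ stated in Section 1.

Two criteria make the conditions easy to check. Conditions 1 and 3 hold if $\ell_\theta(x)-\ell_{\theta_0}(x)$ extends holomorphically to a fixed complex neighborhood of $K'$ and is bounded there uniformly in $x$. This follows from Cauchy's estimates.

For Condition 4 we use an argument of the kind in Bhattacharya and Ghosh (1978). Suppose part of the sample space is a connected open Euclidean set on which the Lebesgue density, $V_k$ and $\partial_xV_k$ are jointly continuous. Suppose also that, for each $\theta\in K$, no nontrivial linear combination of the components of $V_k$ is constant there. The $x$-derivatives of $V_k$ then span $\mathbf R^r$, so $(x_1,\dots,x_r)\mapsto\sum_iV_k(\theta,x_i)$ is a submersion at some point. By the implicit function theorem, the law of this sum dominates a fixed positive multiple of the uniform law on a ball, for all nearby $\theta$. Compactness of $K$ gives Condition 4.

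*Cauchy models.* Both the location and the location-scale family satisfy the holomorphic criterion and Condition 2. In the location family, the $j$th derivative of $\ell_\theta(x)$ has a pole of order $j$ at $x=\theta+i$. Hence $r_k=k$ and Condition 4 holds for every $k$. The best order with $r$ parameters is $n^{-r}$. In particular, mixtures of $m$ normal densities cannot have error $o(n^{-(3m-1)})$.

In the location-scale family, with location $\mu$ and scale $\sigma$, put $z=\mu+i\sigma$. Up to a constant, $\ell=\log\sigma-\log|x-z|^2$. Modulo constants, the derivatives up to order $k$ span the real and imaginary parts of $(x-z)^{-j}$, $1\le j\le k$. So $r_k=2k$, and the best order with $r\ge2$ parameters is $n^{-\lfloor r/2\rfloor}$.

*Logistic regression.* Let the covariate $x$ have a known positive continuous density on a ball in $\mathbf R^d$, and let the response equal one with probability $L(\theta\cdot x)$, where $L(y)=1/(1+e^{-y})$. The holomorphic criterion and Condition 2 hold.

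Where the response is zero, a linear combination of the components of $V_k$ has the form

$$\sum_{j=1}^kQ_j(x)\,L^{(j-1)}(\theta\cdot x),$$

with $Q_j$ a homogeneous polynomial of degree $j$. Suppose $\theta\ne0$, and let $j$ be the largest index with $Q_j\ne0$. On a generic complex line through the origin, the sum has a pole of order $j$ where $\theta\cdot x=i\pi$. So it is not constant on any open set.

Therefore $r_k=\binom{d+k}{d}-1$, and Condition 4 holds for every $k$ when $0\notin K$. For $k\ge2$, exactly $\binom{d+k}{d}-1$ parameters are needed to obtain error $O(n^{-k})$. With even one parameter fewer, the error is at least of order $n^{1-k}$.

The normal family in (1.1) has $d(d+3)/2=r_2$ parameters. In logistic regression no family with fewer parameters improves on the order $1/n$. The family (2.3) reaches $n^{-2}$ with the same number. Any further improvement in order requires $\binom{d+2}{3}$ additional parameters.

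REFERENCES

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer, New York.

Barankin, E. W. and Katz, M. (1959). Sufficient statistics of minimal dimension. *Sankhyā* **21** 217-246.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6** 434-451.

Chechik, G., Globerson, A., Tishby, N. and Weiss, Y. (2005). Information bottleneck for Gaussian variables. *J. Mach. Learn. Res.* **6** 165-188.

Clarke, B. S. and Barron, A. R. (1990). Bayes and minimax asymptotics of entropy risk. Technical Report 90-11, Department of Statistics, Purdue University.

Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41** 37-60.

Csiszár, I. (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.* **9** 57-71.

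Durante, D., Pozza, F. and Szabó, B. (2024). Skewed Bernstein-von Mises theorem and skew-modal approximations. *Ann. Statist.* **52** 2714-2737.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* **3** 1189-1242.

Fischer, A., Gaunt, R. E., Reinert, G. and Swan, Y. (2022). Normal approximation for the posterior in exponential families. arXiv:2209.08806.

Fisher, R. A. (1925). Theory of statistical estimation. *Proc. Cambridge Philos. Soc.* **22** 700-725.

Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* **64** 875-888.

Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. *Ann. Math. Statist.* **41** 851-864.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

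Linder, T. and Zamir, R. (1999). High-resolution source coding for non-difference distortion measures: the rate-distortion function. *IEEE Trans. Inform. Theory* **45** 533-547.

Michel, R. (1978). Higher order asymptotic sufficiency. *Sankhyā Ser. A* **40** 76-84.

Rao, C. R. (1961). Asymptotic efficiency and limiting information. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 531-545.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508** 189-211.

Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. *Proc. 37th Allerton Conference* 368-377.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* **85** 19-56.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167-178.

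Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, Berlin.
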